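\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Deterministic Proof of the Regret Bound for Graph-Coupled Causal Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-coupled causal Bayesian optimization models all candidate interventions with one low-rank kernel. Its main guarantee, due to Javidian, bounds cumulative regret by an optimization term, a causal-estimation term, and an exploration-set term. The original proof passes through Gaussian-process confidence bounds, an information-theoretic variance inequality, and a separate finite-rank lemma. We give a self-contained proof that uses no probabilistic argument. Under the theorem's own hypothesis on the estimation error, the exploration bonus need only be nonnegative, so no confidence bound is required. What remains is a classical determinant identity and three elementary inequalities. The shorter proof halves both the failure probability and the leading constant, and the constant it gives is optimal. In particular, this constant must depend on the kernel bound and the noise level, although the original statement calls it universal.
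\end{abstract}

\section{Introduction}

Bayesian optimization (BO) chooses costly experiments with the help of a surrogate model, usually a Gaussian process (GP). One of its best understood rules is GP-UCB, which maximizes the predictive mean plus a multiple of the predictive standard deviation \cite{srinivas}. Causal Bayesian optimization (CBO) brings this approach to experiments that are interventions on a system with a known causal graph \cite{aglietti}.

Javidian \cite{javidian} recently proposed graph-coupled CBO (GC-CBO), in which all interventions share a kernel built from one causal parameter vector \(\theta_Y\). The main theorem of that paper \cite[Thm.~2]{javidian} bounds the regret after \(T\) rounds by a term of order \(\sqrt{T\beta_T\dim(\theta_Y)\log T}\), where \(\beta_T\) is the exploration weight, plus the accumulated errors from estimating causal effects and from restricting the intervention family.

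Its proof follows the GP-UCB template. The template has a probabilistic half, which shows that the bonus covers the prediction error, and an algebraic half, which sums the bonuses. The probabilistic half is the demanding one, and it is imported in \cite{javidian} without proof. This paper shows that the theorem does not need it, and shortens the algebraic half as well.

We make two contributions.
\begin{enumerate}
\item We prove all three forms of the regret bound (information gain, causal rank, and parameter dimension) in three short steps, without invoking any result from \cite{javidian} or from bandit theory. The bound holds with probability \(1-\delta\) in place of \(1-2\delta\).
\item We show that our leading constant is the smallest possible. The same example justifies three points on which our statement is more explicit than the printed one. The constant depends on the kernel bound and the noise level, the forms containing \(\log T\) require \(T\ge2\), and a cost penalty must be either switched off or accounted for in the regret. The original argument needs all three, and the theorem is false without any one of them.
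\end{enumerate}

\section{Related Work}

\noindent\textbf{Causal Bayesian optimization.}
Aglietti et al.\ \cite{aglietti} introduced CBO with one GP per intervention set. The coupled kernel, the acquisition rule, and the three-term regret bound studied here are due to Javidian \cite{javidian}. We know of no later proof of that bound.

\noindent\textbf{Information gain and elliptical potentials.}
Bounding a sum of predictive variances by a log-determinant is classical. It underlies the linear-bandit analyses of Dani et al.\ \cite{dani} and Abbasi-Yadkori et al.\ \cite[Lemmas~10 and~11]{abbasi}. Srinivas et al.\ \cite[Lemmas~5.3 and~5.4]{srinivas} derive the GP version from the chain rule for entropy, and the scalar inequality in our second step is theirs, written multiplicatively. The product formula for the kernel determinant appears in Zhdanov and Kalnishkan \cite{zhdanov}, and Zenati et al.\ \cite{zenati} use block determinants in the same way to analyze kernel UCB. Carpentier et al.\ \cite{carpentier} give a more general but longer argument based on eigenvalue increments.

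\noindent\textbf{Regret without exact optimism.}
Bogunovic and Krause \cite{bogunovic} handle a misspecified GP by enlarging its confidence bounds. Closer to our first step are analyses that split the regret into prediction errors and the price of the bonus, such as those of Xu et al.\ \cite{xu} and of Oh and Lee \cite{oh}. The latter allows bonuses too small to be optimistic, and then controls the prediction errors with a confidence ellipsoid.

\noindent\textbf{Position of this work.}
Neither this splitting nor the determinant argument is new. Our observation is that, in GC-CBO, the prediction errors in the splitting are exactly covered by the causal-estimation term already present in the bound. No concentration result is then needed. We also replace the finite-rank lemma by a one-line estimate and determine the optimal constant.

\section{Regret of Graph-Coupled Causal Bayesian Optimization}

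\subsection{Motivation and departure from the prior analysis}

The proof in \cite{javidian} intersects two events. On the first, which is a hypothesis of the theorem, the surrogate mean is uniformly within \(\epsilon_t\) of the true response. On the second, the GP-UCB confidence event, the same error is controlled by the exploration bonus. The standard theorems that supply the second event require a model for the response (a GP draw, or a function of bounded kernel norm), a model for the noise, and a matching choice of \(\beta_t\) \cite{srinivas,abbasi}.

The same error is therefore paid for twice. We keep only the first event. Maximizing the mean plus a nonnegative bonus maximizes the mean up to the bonus at the selected point, and this is all that we use about the acquisition rule.

\subsection{Setup}

Let \(\mathcal Z\) be the set of queries \(z=(s,x_s)\), where \(s\) belongs to the exploration set \(\mathcal E\) and \(x_s\) is an admissible value. The response is \(f(z)=\mathbb E[Y\mid do(X_s=x_s)]\). Let \(f^\star_{\mathrm{all}}\) be the best response over all admissible interventions, including those outside \(\mathcal E\). The exploration-set error and the regret of queries \(z_1,\dots,z_T\) are
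\[
\epsilon_{\mathcal E}=f^\star_{\mathrm{all}}-\sup_{z\in\mathcal Z}f(z),
\qquad
R_T=\sum_{t=1}^T\big(f^\star_{\mathrm{all}}-f(z_t)\big).
\]

Put \(d=\dim(\theta_Y)\). The coupled causal kernel is
\begin{equation}
k(z,z')=J_z\Sigma J_{z'}^\top ,
\label{eq:kernel}
\end{equation}
where \(J_z\in\mathbb R^{1\times d}\) is the Jacobian of the response at a reference value of \(\theta_Y\), and \(\Sigma\succeq0\) is the reference posterior covariance. Write \(K_t=[k(z_i,z_j)]_{i,j\le t}\) and \(\mathbf k_t(z)=[k(z_i,z)]_{i\le t}\). With noise variance \(\sigma^2>0\), the predictive variance after \(t\) queries is
\begin{equation}
\widehat\sigma_t(z)^2=k(z,z)-\mathbf k_t(z)^\top(\sigma^2I+K_t)^{-1}\mathbf k_t(z),
\qquad
\widehat\sigma_0(z)^2=k(z,z).
\label{eq:variance}
\end{equation}
Let \(\widehat\mu_t\) be the predictive mean. In round \(t\), the regret-safe rule of \cite{javidian} selects
\begin{equation}
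z_t\in\arg\max_{z\in\mathcal Z}
\Big\{\widehat\mu_{t-1}(z)+\sqrt{\beta_t}\,\widehat\sigma_{t-1}(z)+\epsilon_t-\eta c(z)\Big\}.
\label{eq:rule}
\end{equation}
Here \(c\) is the intervention cost, \(\eta\ge0\) is its weight, and
\(\epsilon_t=\epsilon_{\mathrm{param}}(N_t,\delta)+\epsilon_{\mathrm{adj}}(N_t,M_t,\delta)\)
is the sum of the parameter-estimation and numerical-adjustment errors. As in the original proof, we take \(0\le\beta_t\le\beta_T\) for \(t\le T\) and state the value-regret bound for \(\eta=0\). Remark~\ref{rem:cost} covers arbitrary \(\beta_t\ge0\) and \(\eta\ge0\).

The maximum information gain and the causal rank are
\[
\gamma_T=\sup_{z_1,\dots,z_T}\tfrac12\log\det(I+\sigma^{-2}K_T),
\qquad
r=\sup_{n,\,z_1,\dots,z_n}\operatorname{rank}(K_n),
\]
where queries may repeat. In \cite{javidian}, \(\widehat\sigma_t\), \(\gamma_T\), and \(r\) are written \(\widehat\sigma_t^{\mathrm{func}}\), \(\gamma_T^{\mathrm{causal}}\), and \(r_{\mathrm{causal}}\).

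\subsection{Assumptions}

We use two assumptions, both among the hypotheses of \cite[Thm.~2]{javidian}.

\begin{assumption}[Fixed bounded kernel]
\label{ass:kernel}
The kernel \eqref{eq:kernel} is the same in every round, and there is \(\kappa>0\) with \(k(z,z)\le\kappa^2\) for all \(z\in\mathcal Z\).
\end{assumption}

\textbf{Role of Assumption~\ref{ass:kernel}.}
This is what we need from Assumptions~3 and~4 of \cite{javidian}. The term subtracted in \eqref{eq:variance} is nonnegative, so every predictive standard deviation lies in \([0,\kappa]\).

\begin{assumption}[Uniform causal-estimation error]
\label{ass:error}
The event
\[
G=\big\{\,|\widehat\mu_{t-1}(z)-f(z)|\le\epsilon_t\ \text{ for all } z\in\mathcal Z \text{ and } t=1,\dots,T\,\big\}
\]
has probability at least \(1-\delta\).
\end{assumption}

\textbf{Role of Assumption~\ref{ass:error}.}
This is the condition displayed in the statement of the original theorem. We use nothing else about \(f\) or \(\widehat\mu_t\). Identifiability and posterior regularity (Assumptions~1 and~2 of \cite{javidian}) serve to construct the surrogate and do not enter the proof.

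\subsection{Dynamic regret bound}

Set
\begin{equation}
a=\frac{\kappa^2}{\sigma^2},
\qquad
C=\kappa\sqrt{\frac{2}{\log(1+a)}},
\qquad
C'=\kappa\sqrt{\frac1{\log(1+a)}+\frac1{\log2}}.
\label{eq:constants}
\end{equation}
Under the normalization \(\kappa=1\), \(\sigma\le1\), both \(C\) and \(C'\) are below \(1.7\).

\begin{theorem}[Dynamic regret bound]
\label{thm:main}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:error} hold, and run \eqref{eq:rule} with \(\eta=0\). On \(G\), and hence with probability at least \(1-\delta\),
\begin{equation}
R_T\le C\sqrt{T\beta_T\gamma_T}+2\sum_{t=1}^T\epsilon_t+T\epsilon_{\mathcal E}.
\label{eq:main}
\end{equation}
For \(T\ge2\), the first term satisfies
\begin{equation}
C\sqrt{T\beta_T\gamma_T}\le C'\sqrt{T\beta_T\,r\log T}\le C'\sqrt{T\beta_T\dim(\theta_Y)\log T}.
\label{eq:rank}
\end{equation}
\end{theorem}

\begin{proof}
Write \(w_t=\widehat\sigma_{t-1}(z_t)\in[0,\kappa]\).

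\emph{Step 1: one round.} On \(G\), every \(z\in\mathcal Z\) satisfies
\begin{equation}
f(z)-\epsilon_t
\le\widehat\mu_{t-1}(z)
\le\widehat\mu_{t-1}(z_t)+\sqrt{\beta_t}\,w_t
\le f(z_t)+\epsilon_t+\sqrt{\beta_t}\,w_t .
\label{eq:round}
\end{equation}
The middle inequality holds by \eqref{eq:rule}, because the bonus at \(z\) is nonnegative. Taking the supremum over \(z\) and summing over \(t\) gives
\(R_T\le\sum_t\sqrt{\beta_t}\,w_t+2\sum_t\epsilon_t+T\epsilon_{\mathcal E}\).

\emph{Step 2: the sum of the bonuses.} By \eqref{eq:variance}, the Schur complement of the leading block \(\sigma^2I+K_{t-1}\) in \(\sigma^2I+K_t\) is \(\sigma^2+w_t^2\). These numbers are thus the pivots of Gaussian elimination on \(\sigma^2I+K_T\), and their product is its determinant. Bernoulli's inequality, \(1+au\ge(1+a)^u\) for \(0\le u\le1\), gives
\[
e^{2\gamma_T}\ge\det(I+\sigma^{-2}K_T)=\prod_{t=1}^T\Big(1+a\,\frac{w_t^2}{\kappa^2}\Big)\ge(1+a)^{\sum_t w_t^2/\kappa^2}.
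\]
That is, \(\sum_t w_t^2\le C^2\gamma_T\). By Cauchy--Schwarz,
\(\sum_t\sqrt{\beta_t}\,w_t\le C\sqrt{\gamma_T\sum_t\beta_t}\le C\sqrt{T\beta_T\gamma_T}\), which proves \eqref{eq:main}.

\emph{Step 3: the rank.} Every kernel matrix has the form \(J\Sigma J^\top\), where \(J\) has rows \(J_{z_i}\). It is therefore positive semidefinite, and \(r\le d\). For any \(T\) queries, \(K_T\) has at most \(r\) nonzero eigenvalues, each at most \(\operatorname{tr}K_T\le T\kappa^2\). Hence \(e^{2\gamma_T}\le(1+aT)^r\le T^r(1+a)^r\), and for \(T\ge2\),
\[
C^2\gamma_T\le\kappa^2r\Big(\frac{\log T}{\log(1+a)}+1\Big)\le (C')^2\,r\log T .
\]
This proves \eqref{eq:rank}.
\end{proof}

\begin{remark}[Costs and general exploration weights]
\label{rem:cost}
For \(\eta>0\), the remark following \cite[Thm.~2]{javidian} offers two variants, and both follow at once. First, replacing \(f\) and \(\widehat\mu_t\) by \(f-\eta c\) and \(\widehat\mu_t-\eta c\) leaves \(G\) unchanged. So Theorem~\ref{thm:main} holds with \(R_T\) and \(\epsilon_{\mathcal E}\) computed for \(f-\eta c\). Second, if \(f\) is kept, the last two expressions in \eqref{eq:round} gain the term \(\eta(c(z)-c(z_t))\). So \eqref{eq:main} holds with \(\eta\sum_t(c(z^\star)-c(z_t))\) added, where \(z^\star\) maximizes \(f\) on \(\mathcal Z\). In every case, Step~2 shows that the condition \(\beta_t\le\beta_T\) can be dropped if \(T\beta_T\) is replaced by \(\sum_t\beta_t\).
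\end{remark}

\subsection{Example: sharpness on a single edge}

The proof is complete. We now check that the explicit conditions in Theorem~\ref{thm:main} give nothing away.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix any \(\kappa,\sigma>0\). Even under all the hypotheses of \cite[Thm.~2]{javidian}, and with failure probability \(2\delta\) allowed:
\begin{enumerate}
\item[(i)] the constant \(C\) in \eqref{eq:main} cannot be decreased;
\item[(ii)] for \(T=1\), the regret bounds containing \(\log T\) fail for every constant;
\item[(iii)] if \(\eta>0\) is allowed and no cost term is added, \eqref{eq:main} fails for every constant.
\end{enumerate}
Since \(C\) is unbounded as \(\kappa\) and \(\sigma\) vary, no absolute constant can replace it.
\end{proposition}

\begin{proof}
Take the graph \(X\to Y\) with \(Y=\theta X+\varepsilon_Y\) and independent centered Gaussian disturbances of known variances. The admissible interventions are \(do(X=x)\) with \(x\in[0,1]\), and \(\mathcal E=\{\{X\}\}\). Then \(f(x)=\theta x\) is identifiable, \(J_x=x\), and \(\epsilon_{\mathcal E}=0\).

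Condition on the values \(X_i\) in a fixed observational sample. The least-squares estimate is \(\widehat\theta\sim\mathcal N(\theta,\kappa^2)\), where \(\kappa^2=\operatorname{Var}(\varepsilon_Y)/\sum_iX_i^2\) can be given any positive value. Under a flat prior the posterior is \(\mathcal N(\widehat\theta,\kappa^2)\). Thus Assumptions~1--4 of \cite{javidian} hold, with
\[
k(x,x')=\kappa^2xx',\qquad
\widehat\mu_0(x)=\widehat\theta x,\qquad
\widehat\sigma_0(x)=\kappa x,\qquad
\gamma_T=\tfrac12\log(1+aT).
\]
Let \(\delta=0.05\) and \(\epsilon_t=2\kappa\). The event \(H=\{|\widehat\theta-\theta|\le2\kappa\}\) has probability greater than \(0.95\). It suffices in each case to show that \(H\subseteq G\) and that the proposed bound fails on \(H\).

For (i) and (ii), take \(T=1\), \(\eta=0\), \(\beta_1=b^2\) with \(b>7\), and \(\theta=-(b-3)\kappa\). Here \(G=H\). On \(H\), the acquisition function has slope \(\widehat\theta+b\kappa\ge\kappa\), so the rule selects \(x=1\), whereas \(x=0\) is optimal. Since \(C\sqrt{\gamma_1}=\kappa\),
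\[
R_1-2\epsilon_1=(b-7)\kappa=\Big(1-\frac7b\Big)\,C\sqrt{\beta_1\gamma_1}.
\]
Letting \(b\) grow proves (i). The left side is positive while \(\log1=0\), which proves (ii).

For (iii), take \(\theta=5\kappa\), \(\beta_t=64\), \(c(x)=x\), and \(\eta=16\kappa\). On \(H\), the slope is \(\widehat\theta+8\kappa-16\kappa\le-\kappa\), so the rule selects \(x=0\). This query leaves the surrogate unchanged because \(k(0,\cdot)=0\). Hence it is repeated in every round, and \(H\subseteq G\). Then \(R_T-2\sum_t\epsilon_t=\kappa T\), while \(\sqrt{T\beta_T\gamma_T}=O(\sqrt{T\log T})\).
\end{proof}

\subsection{Comparison with existing proofs}

Table~\ref{tab:comparison} lists what a complete proof requires along three routes: the original one, the standard linear-bandit analysis applied to the finite-rank kernel, and ours.

\begin{table}[ht]
\centering
\caption{Ingredients of a complete proof of the regret bound.}
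\label{tab:comparison}
\begin{tabular}{p{0.12\textwidth}p{0.27\textwidth}p{0.27\textwidth}p{0.21\textwidth}}
\toprule
Step & Original route \cite{javidian,srinivas} & Linear-bandit route \cite{abbasi} & This paper\\
\midrule
One round & GP confidence theorem and a union bound & Self-normalized martingale bound and a confidence ellipsoid & The bonus is nonnegative\\
\addlinespace
Variances and \(\gamma_T\) & Gaussian entropy and its chain rule & Passage to feature space, rank-one updates, and Sylvester's identity & Product of pivots, as in \cite{zhdanov,zenati}\\
\addlinespace
Rank & Matrix square root, Jensen's inequality, and a derivative test in the rank & Restriction to the feature span and the determinant--trace inequality & Each eigenvalue is at most the trace\\
\bottomrule
\end{tabular}
\end{table}

All three routes also use Cauchy--Schwarz and a scalar inequality of Bernoulli type. The kernel UCB analysis of \cite{zenati} shares our middle row but still rests on a confidence bound.

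The main saving is in the first row, and it also strengthens the result. The original proof charges the bonus twice per round, so its constant is \(2C\). For \(\kappa=1\) this is the familiar \(\sqrt{8/\log(1+\sigma^{-2})}\) of \cite{srinivas}. Inequality \eqref{eq:round} charges the bonus once and involves a single event. In the last row, our estimate \(2\gamma_T\le r\log(1+aT)\) is cruder than the bound \(r\log(1+aT/r)\) of \cite[Lemma~1]{javidian}, but the regret theorem makes no use of that refinement.

\section{Conclusion}

The regret theorem for graph-coupled CBO is a deterministic consequence of its hypothesis on the estimation error. A nonnegative bonus, a product of pivots, and a trace bound give all three of its forms, with the optimal constant in the information-gain form. The proof also shows that the statistical content of the guarantee lies entirely in Assumption~\ref{ass:error}, which we take as given, as the original theorem does. Establishing that assumption with small \(\epsilon_t\) for a surrogate updated on adaptively chosen interventions is a separate question.

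\begin{thebibliography}{99}

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems} 24, pages 2312--2320, 2011.

\bibitem{aglietti}
V.~Aglietti, X.~Lu, A.~Paleyes, and J.~Gonz\'alez.
Causal Bayesian optimization.
In \emph{International Conference on Artificial Intelligence and Statistics}, pages 3155--3164, 2020.

\bibitem{bogunovic}
I.~Bogunovic and A.~Krause.
Misspecified Gaussian process bandit optimization.
In \emph{Advances in Neural Information Processing Systems} 34, pages 3004--3015, 2021.

\bibitem{carpentier}
A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori.
The elliptical potential lemma revisited.
arXiv:2010.10182, 2020.

\bibitem{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
In \emph{Conference on Learning Theory}, 2008.

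\bibitem{javidian}
M.~A. Javidian.
Transferring information across interventions in causal Bayesian optimization.
arXiv:2606.01457, 2026.

\bibitem{oh}
M.-h. Oh and H.~Lee.
Linear contextual bandits with quasi-optimism.
arXiv:2612.09742, 2026.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Information-theoretic regret bounds for Gaussian process optimization in the bandit setting.
\emph{IEEE Transactions on Information Theory}, 58(5):3250--3265, 2012.

\bibitem{xu}
Y.~Xu, W.~Lu, and R.~Song.
Online survival analysis: A bandit approach under Cox PH model.
arXiv:2604.20296, 2026.

\bibitem{zenati}
H.~Zenati, A.~Bietti, E.~Diemert, J.~Mairal, M.~Martin, and P.~Gaillard.
Efficient kernel UCB for contextual bandits.
arXiv:2202.05638, 2022.

\bibitem{zhdanov}
F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression.
\emph{Theoretical Computer Science}, 473:157--178, 2013.

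\end{thebibliography}

\end{document}
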